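# Gradatim: Transforming the Entries Reveals the Sample Complexity of Noisy Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded low-rank tensor of order $k$ and side $n$ can be estimated from about $n$ noisy random entries, yet the known efficient methods ask for about $n^{k/2}$. We determine for which tensors this gap is real. To every latent variable tensor model we attach a sequence of errors $\mathcal E_2\ge\dots\ge\mathcal E_k=0$, defined through arbitrary transformations of the observed entries. A single polynomial-time algorithm, which does not know the model, reaches error $\mathcal E_j$ from $N\gg n^{j/2}$ entries. Under a mild noise condition, no low-degree estimator improves on $\mathcal E_j$ until $N$ approaches $n^{(j+1)/2}$. For a broad class of high-noise models, this lower bound extends to all polynomial-time algorithms if sparse noisy linear equations are hard. We also compute the sequence explicitly for tensors of fixed CP rank. When the factor rows share a compactly supported density, a component is recovered from any superlinear number of entries, at any constant noise level, unless a sign symmetry of that density flips it. The flipped components are exactly those that face the $n^{k/2}$ barrier.

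## 1 Introduction

Tensor completion asks for an estimate of a $k$-way array from a few noisy entries at uniformly random positions. It is a standard example of a gap between statistics and computation. For bounded tensors of fixed rank, order $n$ entries suffice with unlimited computation [GPY19]. Sum-of-squares, spectral and nonconvex methods use $n^{k/2}$ entries, up to logarithms [BM16, MS18, XYZ21, CLPC22, SZ24], and the same exponent appears for smooth latent variable models [SY19]. Barak and Moitra [BM16] gave evidence that this exponent cannot be improved in the worst case.

That evidence, like later reductions [BBTV24], concerns particular ensembles that encode random linear equations. It says little about any other tensor. Known ways around the barrier use side information correlated with every factor [YX22], a different sampling design [LMSZ26], or the algebra of the noiseless rank-one case [GL24, SZ24]. The overview in [LMSZ26] finds that, beyond rank one, existing results under uniform sampling all support the gap.

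A simple example shows that the picture must be finer. Take a rank-one tensor whose factors have independent coordinates, equal to $1$ with probability $1/3$ and to $-1/2$ otherwise. The factors are centered, so averaging over any mode destroys the signal. However, averaging the *squared* entries over a slice reveals the magnitude of a coordinate, and hence its value. With uniform $\pm1$ coordinates, the same problem is a noisy $k$-XOR instance. Rank, incoherence and condition number do not separate the two cases, which leads to the following question:

> *Given how a tensor is generated, how many noisy random entries does an efficient algorithm need, and how well can it do with fewer?*

We answer it for general latent variable models, with no assumption on rank or smoothness. With $N=n^\alpha$ entries, the attainable error is a step function of $\alpha$ that jumps only at multiples of $1/2$, and we identify the height of every step. The algorithmic half of this statement is unconditional. The converse is unconditional for low-degree estimators, and follows from a standard conjecture for general algorithms in the setting of Theorem 4.

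## 2 Setting and Main Contributions

Fix $k\ge3$. A *model* consists of standard Borel probability spaces $(\mathcal X_m,\mu_m)$, $m\in[k]$, and a Markov kernel $x\mapsto P_x$ from $\prod_m\mathcal X_m$ to $\mathbb R$. We write $(X,Y)$ for a generic draw, with independent $X_m\sim\mu_m$ and $Y\sim P_X$. The signal is $T(x)=\mathbb E[Y\mid X=x]$. The model is fixed while $n\to\infty$, and the following normalization holds throughout.

**Assumption 1.** $|T|\le1$ and $\sup_x\int y^2\,P_x(dy)<\infty$.

Each index $i\in[n]$ of each mode $m$ carries an independent hidden variable $x_{m,i}\sim\mu_m$. For $\mathbf i\in[n]^k$, put $x_{\mathbf i}=(x_{1,i_1},\dots,x_{k,i_k})$. We observe a $\mathrm{Poisson}(N)$ number of samples $(\mathbf i,y)$, with $N\le n^k$. Given the hidden variables the samples are independent, with $\mathbf i$ uniform and $y\sim P_{x_{\mathbf i}}$. The error of an estimate $\widehat T$ is
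$$\mathrm{MSE}(\widehat T)=\mathbb E\Big[n^{-k}\sum_{\mathbf i}\big(\widehat T_{\mathbf i}-T(x_{\mathbf i})\big)^2\Big].$$
This covers CP, Tucker and tensor-train models with bounded random factors. It also covers block models, one-bit observations, and $k$-partite planted constraint satisfaction over any alphabet.

**Coarsenings –** An algorithm may learn only part of each hidden variable. We describe such partial knowledge by a *coarsening*: a tuple of $\sigma$-algebras $\mathcal F_m\subseteq\sigma(X_m)$, identified up to null sets. We write $\mathcal F$ both for the tuple and for its join.

**Definition 1.** For $2\le j\le k$, a coarsening is *$j$-closed* if, for every bounded measurable $\psi$ and every $S\subseteq[k]$ with $|S|\le j$,
$$\mathbb E[\psi(Y)\mid\mathcal F,X_S]=\mathbb E[\psi(Y)\mid\mathcal F].\tag{1}$$

In words, once all $k$ variables are known coarsely, learning any $j$ of them exactly says nothing more about the entry. Lemma 1 shows that there is a smallest $j$-closed coarsening, which we denote by $\mathcal C^j$.

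**Definition 2 (Generative exponent).** The *level-$j$ error* and the *generative exponent* of a model are
$$\mathcal E_j=\mathbb E\big[(T(X)-\mathbb E[T(X)\mid\mathcal C^j])^2\big],\qquad k^\star=\min\{j\ge2:\mathcal E_j=0\}.$$

We have $\mathcal C^j\subseteq\mathcal C^{j+1}$, so $\mathcal E_j$ is nonincreasing. By truncation, (1) also holds for $\psi(y)=y$, and taking $S=[k]$ gives $\mathcal E_k=0$.

**From distribution complexity to generative exponents –** The closest earlier result is due to Feldman, Perkins and Vempala [FPV18]. For Boolean planted problems, they showed that statistical algorithms need about $n^{\ell/2}$ constraints and that about this many suffice. Here $\ell$ is the smallest order of a nonzero nonconstant Fourier coefficient of the planting law. In our language, $\max(2,\ell)$ is the first level at which the trivial coarsening is not closed. For richer hidden variables, that level only marks the point where *something* can be learned.

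The name "generative exponent" comes from Gaussian single-index models [DPLB24], where label transformations also lower the sample complexity [CM20, ADKPS24, LOSW24]. Conditioning on what has already been learned is the idea behind the leap exponents of [ABM23, TDD+24, DLB25]. Those works recover one global subspace, whereas here each of the $kn$ indices has its own unknown.

**Theorem 1 (Informal).** *Let $2\le j<k$ and $N=n^\alpha$ with $j/2<\alpha<(j+1)/2$. Error $\mathcal E_j$ is attainable in polynomial time, and in the presence of noise low-degree estimators cannot do better.*

### Summary of Main Results

- One algorithm attains $\mathcal E_j$ for every model as soon as $N/n^{j/2}\to\infty$. In particular, it completes the tensor from $N\gg n^{k^\star/2}$ entries, with no logarithmic factor (Theorem 2).
- A low-degree lower bound matches both the exponent and the value of the error (Theorem 3).
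- A reduction from sparse noisy linear equations gives the same bound against all polynomial-time algorithms, for a broad class of models (Theorem 4).
- For fixed CP rank, computing $\mathcal C^j$ reduces to linear algebra over $\mathbb F_2$ (Theorem 5). For centered factors without sign symmetry, this lowers the best guarantee we know of from order $n^{k/2}$ to any $N\gg n$.

## 3 General Latent Variable Model

### 3.1 Main results

Enumerate the rationals as $\tau_1,\tau_2,\dots$ and let $\psi_s(y)=\mathbf 1\{y\le\tau_s\}$. The algorithm uses an integer $M$ and tolerances $\delta_t$. They are specified in Appendix B.1 and depend only on $k,j,n,N$.

**Algorithm 1 (Transform, contract, refine).** Split the samples at random into $M+1$ batches. Let $\mathcal P^0_1,\dots,\mathcal P^0_k$ be trivial partitions of $[n]$. For $t=0,\dots,M-1$, do the following with a fresh batch.

1. Loop over all $S\subseteq[k]$ of size $j$, all $m\in S$, all $s\le M$, and all boxes $B=\prod_{l\notin S}B_l$ with $B_l\in\mathcal P^t_l$.
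2. For each choice, read a sample $(\mathbf i,y)$ as the value $\psi_s(y)\mathbf 1\{\mathbf i_{S^c}\in B\}$, observed in row $i_m$ and column $\mathbf i_{S\setminus m}$ of an $n\times n^{j-1}$ matrix. Partition the rows using Lemma 2 with tolerance $\delta_t$.
3. Let $\mathcal P^{t+1}_m$ be the common refinement of $\mathcal P^t_m$ and all partitions found for mode $m$.

On each box $B$ of $\mathcal P_1^M\times\dots\times\mathcal P_k^M$, output $\frac{(M+1)n^k}{N|B|}$ times the sum of the last batch's labels in $B$.

**Theorem 2.** *Let $2\le j\le k$ and $N/n^{j/2}\to\infty$. Algorithm 1 runs in polynomial time and, for every model,*
$$\limsup_{n\to\infty}\mathrm{MSE}(\widehat T)\le\mathcal E_j.$$

For the converse we require that no single observation rules out a value of the hidden variables.

**Assumption 2.** There is a finite measure $R$ such that $P_x(dy)=p_x(y)R(dy)$, where $p$ is jointly measurable, $1\le p_x(y)\le\Lambda(y)$, and $\Lambda_2:=\int\Lambda^2\,dR<\infty$.

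An estimator has *degree at most $D$* if each of its entries is of the form
$$f=\sum_{d=0}^D\ \sum_{z_1,\dots,z_d}f_d(z_1,\dots,z_d),\tag{2}$$
or is an $L^2$ limit of such functions. The inner sum runs over ordered tuples of distinct samples, and the $f_d$ are arbitrary bounded measurable symmetric functions. This class contains the degree-$D$ polynomials in any bounded transformations of the observed entries.

**Theorem 3.** *Let Assumption 2 hold, with $2\le j<k$ and $1\le D\le n$. If*
$$N\le\frac{n^{(j+1)/2}}{22\cdot2^k\Lambda_2\,D^{(j+3)/2}},$$
*then every estimator of degree at most $D$ satisfies $\mathrm{MSE}\ge\mathcal E_j-4(D/n)^{(j+1)/2}$.*

When $N$ is polynomially smaller than $n^{(j+1)/2}$, this excludes degrees up to a power of $n$. To reach arbitrary algorithms, we use the usual hardness assumption for sparse noisy linear equations; see [Fei02, Ale03], and [DIJL23] for general fields.

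**Conjecture 1 (Sparse LPN).** Fix a prime power $q$, an integer $\ell\ge3$ and $\delta>0$. Let $Z$ be uniform in $\mathbb F_q^n$. An equation $(a,b)$ has $a$ uniform among vectors with exactly $\ell$ nonzero coordinates. With probability $1/2$ it has $b=\langle a,Z\rangle$, and otherwise $b$ is uniform. Then every polynomial-time algorithm has advantage $o(1)$ in distinguishing $n^{\ell/2-\delta}$ such equations from equations in which every $b$ is uniform.

**Theorem 4.** *Assume Conjecture 1. Let $2\le j<k$ and let $q\ge3$ be a prime power. Consider a model such that:*

1. *for each $m$, the law of $X_m$ given $\mathcal C^j_m$ is uniform on a list of $q$ points, repetitions allowed;*
2. *$P_x=p_xR$ for a probability measure $R$, with $|p_x-1|\le(2q)^{-k}$.*

*Suppose that $\mu_m$ and $R$ can be sampled efficiently, and that the lists, $p$ and $T$ can be evaluated efficiently. If $N\le n^{(j+1)/2-\delta}$ for some $\delta>0$, then every polynomial-time estimator has $\liminf_n\mathrm{MSE}\ge\mathcal E_j$.*

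**Proof Sketch –** Transform the labels, and average out $k-j$ modes against functions that are already known. What remains is a tensor of order $j$, whose dependence on each index can be learned from about $n^{j/2}$ entries. This supplies new functions to average against. The procedure stalls exactly when (1) holds.

For the lower bounds, we reveal $\mathcal C^j$ at every index. What is left of each entry then involves at least $j+1$ hidden variables at once. Theorem 3 follows because the relevant cumulants vanish unless every sample shares $j+1$ indices with the others. Theorem 4 follows because the channel becomes a mixture of noisy linear equations of weight at least $j+1$.

### 3.2 Discussion

**Role of the assumptions –** Assumption 2 holds for additive Gaussian noise of any variance $\sigma^2>0$. Let $R$ have density $\min_{|t|\le1}\varphi_\sigma(y-t)$, and take $\Lambda(y)=e^{2(|y|+1)/\sigma^2}$. It also holds for finitely many labels whose probabilities are bounded below. Some noise is needed for low-degree bounds to predict hardness, since Gaussian elimination solves noiseless XOR.

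The second condition of Theorem 4 asks for a high but constant noise level. Suppose that $P_x\le KR$ for a centered probability measure $R$ of finite variance. Keep each label with probability $\epsilon=(2q)^{-k}/K$, and otherwise replace it by a draw from $R$. The new model satisfies that condition, has the same $\mathcal C^j$, and has errors $\epsilon^2\mathcal E_j$.

**Limitations –** Theorem 2 gives no rate of convergence, and the constants in Algorithm 1 grow very quickly with $M$. We do not describe the error inside the transition windows around $N=n^{j/2}$. Outside the setting of Theorem 4, hardness is proved only for low-degree estimators.

## 4 Low-Rank Model

We now take $\mathcal X_m\subset\mathbb R^r$ and
$$Y=T(X)+\xi,\qquad T=\sum_{a=1}^rT_a,\qquad T_a(x)=\prod_{m=1}^k(x_m)_a,$$
where $\xi$ is any independent centered noise of finite variance.

**Assumption 3.** Each $\mu_m$ has bounded support and gives no mass to the coordinate hyperplanes. No nonzero homogeneous polynomial vanishes on its support.

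Every compactly supported density qualifies. For $x\in\mathbb R^r$, let $|x|$ be the vector of absolute values. For $\beta\in\mathbb F_2^r$, let $\chi_\beta(x)=\prod_a\operatorname{sign}(x_a)^{\beta_a}$. The *biased parities* of mode $m$ are
$$\mathcal B_m=\big\{\beta:\ \mathbb E[\chi_\beta(X_m)\mid|X_m|]\text{ is not almost surely }0\big\}.$$

**Definition 3.** Let $W_j$ be the smallest subspace $W\subseteq\mathbb F_2^r$ with the following property: if $\beta\in\mathcal B_m+W$ for at least $k-j$ modes $m$, then $\beta\in W$.

The property is preserved by intersections, so $W_j$ exists. Write $\mathbf e_a$ for the standard basis vectors.

**Theorem 5.** *Under Assumption 3, for every $2\le j\le k$ and every noise law,*
$$\mathcal C^j_m=\sigma\big(|X_m|,\ \chi_\beta(X_m):\beta\in W_j\big),\qquad\mathbb E[T\mid\mathcal C^j]=\sum_{a:\,\mathbf e_a\in W_j}T_a.$$

**Corollary 1.** *Suppose in addition that all modes have the same law $\mu$. Let $H$ be the group of coordinate sign changes that preserve $\mu$. For $2\le j<k$, $\mathbb E[T\mid\mathcal C^j]$ is the sum of those $T_a$ whose coordinate $a$ is flipped by no element of $H$. Hence $k^\star=2$ if $H$ is trivial, and $k^\star=k$ otherwise. The first condition of Theorem 4 holds with $q=2^{r+1}$.*

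Centering the factors therefore does not make completion hard, and neither does matching any fixed number of moments of a symmetric law. Only an exact symmetry does.

### 4.1 Recovering components through a hierarchical mechanism

When the modes have different laws, all intermediate exponents occur. Suppose that the coordinates are independent, and that coordinate $a$ is symmetric in exactly $k_a$ modes. Then $W_j=\operatorname{span}\{\mathbf e_a:k_a\le j\}$, so $T_a$ is recovered at the scale $n^{\max(2,k_a)/2}$.

With dependent coordinates, one component can unlock another. Let $k=6$ and $r=2$, with magnitudes uniform on $[0,1/2]^2$. Independently of the magnitudes, draw the signs $(s_1,s_2)$ with probability proportional to

- $3+s_1+s_2$ in modes 1 and 2,
- $3+s_1+s_1s_2$ in modes 3 and 4,
- $3+s_1$ in modes 5 and 6.

The second coordinate is symmetric in four modes, so $T_2$ observed alone has $k^\star=4$. For the sum $T_1+T_2$, however, $\mathbf e_1\in W_2$. It follows that $\mathbf e_2\in\mathcal B_m+W_2$ for $m\le4$, and so $k^\star=2$. Adding a component lowers the sample complexity from $n^2$ to $n$.

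## 5 Conclusions

The cost of noisy tensor completion is set by how many hidden variables must be known jointly before the law of an entry changes, given what has already been learned. Sharp constants at each step, rates of convergence, and a reduction that works at every noise level remain open.

## References

- [ABM23] E. Abbe, E. Boix-Adserà, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT 2023.
- [ADKPS24] L. Arnaboldi, Y. Dandi, F. Krzakala, L. Pesce, L. Stephan. Repetita iuvant: data repetition allows SGD to learn high-dimensional multi-index functions. arXiv:2405.15459.
- [Ale03] M. Alekhnovich. More on average case vs approximation complexity. FOCS 2003.
- [AN06] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. SIAM J. Comput., 2006.
- [BBTV24] K. Bangachev, G. Bresler, S. Tiegel, V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.
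- [BH26] G. Bresler, A. Harbuzova. Average-case reductions for k-XOR and tensor PCA. Preprint, 2026.
- [BM16] B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT 2016.
- [CLPC22] C. Cai, G. Li, H. V. Poor, Y. Chen. Nonconvex low-rank tensor completion from noisy data. Oper. Res., 2022.
- [CM20] S. Chen, R. Meka. Learning polynomials of few relevant dimensions. COLT 2020.
- [DIJL23] Q. Dao, Y. Ishai, A. Jain, H. Lin. Multi-party homomorphic secret sharing and sublinear MPC from sparse LPN. CRYPTO 2023.
- [DLB25] A. Damian, J. D. Lee, J. Bruna. The generative leap. Preprint, 2025.
- [DPLB24] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT 2024.
- [Fei02] U. Feige. Relations between average case complexity and approximation complexity. STOC 2002.
- [FK99] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.
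- [FPV18] V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. SIAM J. Comput., 2018.
- [GL24] A. Gomez-Leos, O. López. Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss-Jordan. arXiv:2408.05431.
- [GPY19] N. Ghadermarzy, Y. Plan, Ö. Yilmaz. Near-optimal sample complexity for convex tensor completion. Inf. Inference, 2019.
- [GV16] O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. Probab. Theory Related Fields, 2016.
- [LMSZ26] H. Luo, A. Ma, L. Stephan, Y. Zhu. Wedge sampling: efficient tensor completion with nearly-linear sample complexity. arXiv:2602.05869.
- [LOSW24] J. D. Lee, K. Oko, T. Suzuki, D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. arXiv:2406.01581.
- [LP11] G. Last, M. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. Probab. Theory Related Fields, 2011.
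- [MS18] A. Montanari, N. Sun. Spectral algorithms for tensor completion. Comm. Pure Appl. Math., 2018.
- [SW22] T. Schramm, A. Wein. Computational barriers to estimation from low-degree polynomials. Ann. Statist., 2022.
- [SY19] D. Shah, C. L. Yu. Iterative collaborative filtering for sparse noisy tensor estimation. ISIT 2019.
- [SZ24] L. Stephan, Y. Zhu. A non-backtracking method for long matrix and tensor completion. COLT 2024.
- [TDD+24] E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborová, B. Loureiro, F. Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. Preprint, 2024.
- [XYZ21] D. Xia, M. Yuan, C.-H. Zhang. Statistically optimal and computationally efficient low rank tensor completion from noisy entries. Ann. Statist., 2021.
- [YX22] C. L. Yu, X. Xi. Tensor completion with nearly linear samples given weak side information. POMACS, 2022.

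## A Theoretical framework

### A.1 The smallest closed coarsening

Let $K_\psi(x)=\int\psi\,dP_x$. Given a coarsening $\mathcal F$, let $\Pi_m$ be conditional expectation on $\mathcal F_m$, acting on the $m$-th factor of $\bigotimes_mL^2(\mu_m)$. These projections commute, and we write $\Pi_U=\prod_{m\in U}\Pi_m$. By independence, (1) reads $\Pi_{S^c}K_\psi=\Pi_{[k]}K_\psi$.

A *$j$-contraction* of a bounded function $K$ over $\mathcal F$, in mode $m$, is a function
$$h(x_m)=\int K(x)\prod_{l\ne m}f_l(x_l)\,\mu_l(dx_l).\tag{3}$$
Here $|f_l|\le1$, and for some $S\ni m$ of size $j$, each $f_l$ with $l\notin S$ is $\mathcal F_l$-measurable.

Let $\mathcal F^0$ be trivial. Let $\mathcal F^{t+1}_m$ be generated by $\mathcal F^t_m$ and all $j$-contractions over $\mathcal F^t$, in mode $m$, of the functions $K_{\psi_s}$, $s\ge1$.

**Lemma 1.** *For a coarsening $\mathcal F$ and a bounded $K$, the following are equivalent:*

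- *(a) $\Pi_{S^c}K=\Pi_{[k]}K$ whenever $|S|\le j$;*
- *(b) $(I-\Pi_m)\Pi_{S^c}K=0$ whenever $|S|=j$ and $m\in S$;*
- *(c) for each $m$, every $j$-contraction of $K$ over $\mathcal F$ in mode $m$ is $\mathcal F_m$-measurable.*

*Moreover, $\mathcal C^j_m=\bigvee_t\mathcal F^t_m$ defines the smallest $j$-closed coarsening.*

*Proof.* Clearly (a) implies (b). Under (b), $\Pi_{S^c}K$ is fixed by each $\Pi_m$ with $m\in S$, which gives (a) for $|S|=j$. Applying further projections gives (a) for smaller sets. Testing (b) against products $\prod_{l\ne m}f_l$, whose span is dense, shows that (b) and (c) are equivalent.

By (c) and induction on $t$, every $j$-closed coarsening contains each $\mathcal F^t$. Now let $\Pi^t$ and $\Pi^\infty$ denote the projections for $\mathcal F^t$ and $\bigvee_t\mathcal F^t$. By construction,
$$(I-\Pi^\infty_m)\Pi^t_{S^c}K_{\psi_s}=0\qquad(|S|=j,\ m\in S).$$
Martingale convergence gives $\Pi^t_l\to\Pi^\infty_l$ strongly, so (b) holds in the limit for every $\psi_s$. A monotone class argument extends it to all bounded measurable $\psi$. ∎

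### A.2 Partitioning the rows of a sparsely observed matrix

Write $\|v\|_n^2=\frac1n\sum_iv_i^2$. For a partition $\mathcal Q$ of $[n]$, let $\Pi_{\mathcal Q}$ be the matrix that averages over its cells. For an $n\times n$ matrix $G$, let
$$\|G\|_\square=n^{-2}\max_{u,v\in[-1,1]^n}u^\top Gv.$$
We use the following result of Alon and Naor [AN06]. There is an absolute constant $c_0>0$ and a deterministic polynomial-time algorithm that finds $u,v\in\{\pm1\}^n$ with $n^{-2}u^\top Gv\ge c_0\|G\|_\square$.

The next lemma combines three known devices: pairing entries within a column [MS18, SZ24], cut-norm concentration for sparse samples [GV16], and weak regularity [FK99].

**Lemma 2.** *For each $\delta\in(0,1]$ there is an explicit integer $C(\delta)$ with the following property. Let $A\in[0,1]^{n\times L}$ with $L\ge n$. Suppose we are given a $\mathrm{Poisson}(N')$ number of independent triples $(i,\omega,w)$, where $(i,\omega)$ is uniform and $w\in[0,1]$ has conditional mean $A_{i\omega}$. If $N'\ge C(\delta)\sqrt{nL}$, a polynomial-time procedure returns a partition $\mathcal Q$ with at most $C(\delta)$ cells such that, with probability at least $1-2e^{-n}$,*
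$$\|(I-\Pi_{\mathcal Q})Ag/L\|_n\le\delta\qquad\text{for all }g\in[-1,1]^L.$$

*Proof.* Put $\eta=\delta^4/(4+6/c_0)$ and $C=C(\delta)=144\cdot2^{\lceil\eta^{-2}\rceil}$. Let $\Gamma=AA^\top/L$, whose entries lie in $[0,1]$.

*Estimating $\Gamma$.* Replace each column by $\lceil N'/L\rceil$ copies, and send each sample to a random copy. This leaves $\Gamma$ unchanged. There are now $L'\le L+N'$ columns, holding independent Poisson numbers of samples with mean $\lambda=N'/L'\le1$. A column holds at least two samples with probability $p\ge\lambda^2/6$. Therefore
$$pL'\ge\frac{N'^2}{12\max(L,N')}\ge\frac{Cn}{12}\ge\frac{12n}{\eta^2}.$$

In each such column $\omega$, choose two samples $(i,w)$ and $(i',w')$ at random, and set $G_\omega=ww'\,\mathbf e_i\mathbf e_{i'}^\top$. In the other columns set $G_\omega=0$. The matrices $G_\omega$ are independent, and
$$\widehat\Gamma=\frac{n^2}{pL'}\sum_\omega G_\omega$$
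has mean $\Gamma$. For sign vectors $u,v$, the variable $u^\top G_\omega v$ lies in $[-1,1]$ and has second moment at most $p$. Bernstein's inequality and a union bound give
$$\mathbb P\big(\|\widehat\Gamma-\Gamma\|_\square>\eta\big)\le2\cdot4^ne^{-\eta^2pL'/4}\le2e^{-n}.$$
We work on the complementary event. Since $\|(I-\Pi_{\mathcal Q})u\|_\infty\le2\|u\|_\infty$, every partition then satisfies $\|(I-\Pi_{\mathcal Q})(\widehat\Gamma-\Gamma)\|_\square\le2\eta$.

*Refining.* Start from the trivial partition. Apply the Alon–Naor algorithm to $(I-\Pi_{\mathcal Q})\widehat\Gamma$, obtaining $u$ and $v$. Stop if the normalized value found is at most $3\eta$. Otherwise split each cell according to the sign of $u$, obtaining $\mathcal Q'$, and repeat. Allow at most $\lceil\eta^{-2}\rceil$ refinements.

At a refinement we have $\Pi_{\mathcal Q'}u=u$, so $u^\top(\Pi_{\mathcal Q'}-\Pi_{\mathcal Q})\Gamma v>\eta n^2$. Hence
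$$\|\Pi_{\mathcal Q'}\Gamma\|_F^2-\|\Pi_{\mathcal Q}\Gamma\|_F^2=\|(\Pi_{\mathcal Q'}-\Pi_{\mathcal Q})\Gamma\|_F^2>\eta^2n^2.$$
As $\|\Gamma\|_F^2\le n^2$, the stopping rule is met before the allowance runs out. At that point, $\|(I-\Pi_{\mathcal Q})\Gamma\|_\square\le3\eta/c_0+2\eta=\delta^4/2$.

*Conclusion.* Let $a=Ag/L\in[-1,1]^n$ and $b=(I-\Pi_{\mathcal Q})a\in[-2,2]^n$. By Cauchy–Schwarz,
$$\|b\|_n^4=\Big(\frac{b^\top Ag}{nL}\Big)^2\le\frac{b^\top\Gamma b}{n^2}=\frac{a^\top(I-\Pi_{\mathcal Q})\Gamma b}{n^2}\le\delta^4.\qquad∎$$

## B Proof of the Main Results

### B.1 Proof of Theorem 2

**Parameters.** For a given $M$, define
$$Q_0=1,\qquad\delta_t=\frac1{MQ_t^k},\qquad Q_{t+1}=Q_t\,C(\delta_t)^{2^kMQ_t^k}.$$
Then $\mathcal P^t_m$ has at most $Q_t$ cells. Choose the largest $M$ with $(M+1)Q_M\le\min(N/n^{j/2},\log n)$. Every fixed $M$ eventually satisfies this inequality, so $M\to\infty$.

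Each batch has mean size at least $C(\delta_t)n^{j/2}$ for all $t<M$. Thus Lemma 2 applies to every call, conditionally on the hidden variables and the earlier batches. There are polylogarithmically many calls. The running time is therefore polynomial, and all calls succeed with probability $1-o(1)$.

**The partitions capture $\mathcal F^t$.** Identify $f\in L^2(\mu_m)$ with the vector $(f(x_{m,i}))_{i\le n}$. Say that $f$ is *captured at round $t$* if
$$\mathbb E\|(I-\Pi_{\mathcal P_m^t})f\|_n^2\to0.$$
Since $\mathbb E\|f\|_n^2=\|f\|_{L^2}^2$, the captured functions form a closed subspace. A Lipschitz function $\Phi(f_1,\dots,f_d)$ of captured functions is also captured, because $\Phi(\Pi_{\mathcal P^t_m}f_1,\dots,\Pi_{\mathcal P^t_m}f_d)$ is constant on cells. By density, if a family of functions is captured, then so is all of $L^2$ of the $\sigma$-algebra it generates.

We claim that $L^2(\mathcal F^t_m)$ is captured at round $t$, for every $m$ and every fixed $t$. This is clear for $t=0$. Assume it for $t$. Refining a partition preserves capture, so it suffices to capture at round $t+1$ a contraction $h$ of the form (3), with $K=K_{\psi_s}$. Its empirical version is
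$$h_n(i)=n^{-(k-1)}\sum_{\mathbf i:\,i_m=i}K_{\psi_s}(x_{\mathbf i})\prod_{l\ne m}f_l(x_{l,i_l}).$$
Given $x_{m,i}$, two summands are independent unless they share another index. Hence $\mathbb E\|h_n-h\|_n^2\le k/n$.

For each $l\notin S$, replace $f_l$ by $\Pi_{\mathcal P^t_l}f_l$, which is still bounded by one. This changes each coordinate of $h_n$ by at most $\sum_{l\notin S}\|(I-\Pi_{\mathcal P^t_l})f_l\|_n$, which tends to zero in $L^2$ by induction. The resulting vector equals
$$\sum_B\vartheta_B\,A_Bg/n^{j-1},\qquad|\vartheta_B|\le1,\qquad g=\bigotimes_{l\in S\setminus m}f_l.$$
Here $B$ runs over at most $Q_t^k$ boxes, and $A_B$ is the mean matrix of the call $(S,m,s,B)$. That call is made once $M\ge\max(s,t+1)$.

When all calls succeed, this vector is within $Q_t^k\delta_t=1/M$ of one that is constant on the cells of $\mathcal P^{t+1}_m$. The failure event contributes $o(1)$ because $|h|\le1$. This proves the claim.

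**The final estimate.** Fix $\epsilon>0$. By Lemma 1, $\mathbb E[T\mid\mathcal C^j]$ is within $\epsilon$ in $L^2$ of a finite sum $T'$ of products $\prod_mf_m$. Each $f_m$ can be taken bounded and $\mathcal F^t_m$-measurable, for one fixed $t$. By the claim, the array $T'(x_{\mathbf i})$ is within $o(1)$ in mean square of an array that is constant on the final boxes.

It follows that the array of box averages of $T(x_{\mathbf i})$ has mean squared error at most $(\sqrt{\mathcal E_j}+\epsilon+o(1))^2$. The output is conditionally unbiased for these box averages. Its variance, averaged over entries, is $O((M+1)Q_M^k/N)=o(1)$ by Assumption 1. Letting $\epsilon\to0$ finishes the proof. ∎

### B.2 Proof of Theorem 3

We adapt the cumulant method of Schramm and Wein [SW22] to Poisson samples.

By separability of $L^2(\mu_m)$, some statistic $c_m(X_m)$ generates $\mathcal C^j_m$ up to null sets. Condition throughout on all the values $c_m(x_{m,i})$. The hidden variables remain independent. Fix an entry $\mathbf i_0$ and put
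$$\theta=T(x_{\mathbf i_0})-\mathbb E\,T(x_{\mathbf i_0}),\qquad\epsilon=4(D/n)^{(j+1)/2}.$$
We will show that every $f$ of the form (2) satisfies
$$(\mathbb E[\theta f])^2\le\epsilon\,\mathbb E f^2.\tag{4}$$
This gives $\mathbb E(\theta-f)^2\ge\mathbb E\theta^2-\epsilon$. The class (2) is invariant under adding constants, and $\mathbb E\theta^2$ averages to $\mathcal E_j$ over the conditioning. The theorem then follows, also for $L^2$ limits.

**A lower bound on $\mathbb Ef^2$.** Let $\rho=N\cdot\mathrm{Unif}([n]^k)\otimes R$. For $z=(\mathbf i,y)$, write $p(z)=p_{x_{\mathbf i}}(y)$. Given the hidden variables, the sample $\Xi$ is a Poisson process with intensity $p\rho$. Since $p\ge1$, we can write $\Xi=\Xi_0+\Xi_1$, where $\Xi_0$ is Poisson with intensity $\rho$ and independent of $(x,\Xi_1)$.

Let $\nabla_zF(\Xi)=F(\Xi+\delta_z)-F(\Xi)$. The Fock space identity [LP11] states that every square-integrable $F$ satisfies
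$$\mathbb EF(\Xi_0)^2=\sum_{s\ge0}\frac1{s!}\int\big(\mathbb E\nabla_{z_1}\cdots\nabla_{z_s}F(\Xi_0)\big)^2\,d\rho^{\otimes s}.$$
Apply it to $F=\mathbb E[f\mid\Xi_0]$. The differences commute with averaging over $(x,\Xi_1)$, so Jensen's inequality gives
$$\mathbb Ef^2\ge\sum_{s=0}^D\frac{\|g_s\|_{L^2(\rho^{\otimes s})}^2}{s!},\tag{5}$$
where
$$g_s(z_1,\dots,z_s)=\mathbb E\nabla_{z_1}\cdots\nabla_{z_s}f=\sum_{d=s}^D\frac{d!}{(d-s)!}\int f_d(z_1,\dots,z_d)\,\mathbb E\Big[\prod_{t=s+1}^dp(z_t)\Big]\prod_{t=s+1}^d\rho(dz_t).$$

**Expanding $\mathbb E[\theta f]$.** Let $\kappa_s(z_1,\dots,z_s)$ be the joint cumulant of $\theta,p(z_1),\dots,p(z_s)$. Grouping the moment–cumulant formula by the block that contains $\theta$ gives
$$\mathbb E\Big[\theta\prod_{t=1}^dp(z_t)\Big]=\sum_{I\subseteq[d]}\kappa_{|I|}(z_I)\,\mathbb E\prod_{t\notin I}p(z_t).$$
Integrate this against $f_d\,d\rho^{\otimes d}$ and sum over $d$. By symmetry of $f_d$, we obtain $\mathbb E[\theta f]=\sum_s\langle\kappa_s,g_s\rangle/s!$. Since $\kappa_0=0$, Cauchy–Schwarz and (5) reduce (4) to
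$$\sum_{s=1}^D\frac{\|\kappa_s\|^2_{L^2(\rho^{\otimes s})}}{s!}\le\epsilon.\tag{6}$$

**Most cumulants vanish.** Apply (1) to the countable family $(\psi_s)$ and use Fubini's theorem. For $R$-almost every $y$ and all $|S|\le j$, this gives
$$\mathbb E[p_X(y)\mid\mathcal C^j,X_S]=\mathbb E[p_X(y)\mid\mathcal C^j].\tag{7}$$
The same identity holds with $T(X)$ in place of $p_X(y)$.

Consider positions $\mathbf i_0,\mathbf i_1,\dots,\mathbf i_s$, with $s\ge1$. Call a slot $(t,m)$ *shared* if another of these positions has the same $m$-th index as $\mathbf i_t$. Suppose that some position has at most $j$ shared slots. The hidden variables in its other slots occur in no other argument of the cumulant, so integrating them out changes none of the mixed moments. By (7), that argument then becomes a constant. Hence the cumulant is zero.

Almost everywhere, a nonzero cumulant therefore requires at least $(j+1)(s+1)$ shared slots. At least half of these repeat an index from an earlier position. For independent uniform $\mathbf i_1,\dots,\mathbf i_s$, each slot is such a repeat with conditional probability at most $s/n$. A union bound over the set of repeats bounds the probability of these configurations by
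$$2^{ks}(s/n)^{(j+1)(s+1)/2}.$$

**Summing.** The formula for cumulants in terms of moments gives $|\kappa_s|\le2(s+1)^s\prod_t\Lambda(y_t)$. Here we used $|\theta|\le2$ and $\sum_\pi(|\pi|-1)!\le(s+1)^s$, where the sum counts cyclically ordered partitions of $s+1$ points. Also $(s+1)^{2s}/s!\le(4es)^s\le(11s)^s$. The $s$-th term of (6) is thus at most
$$4\Big(\frac Dn\Big)^{(j+1)/2}\Big[11\cdot2^k\Lambda_2\,ND\Big(\frac Dn\Big)^{(j+1)/2}\Big]^s\le\epsilon\,2^{-s}.$$
This proves (6). ∎

### B.3 Proof of Theorem 4

Let $\ell=j+1$. We first produce equations of every weight between $\ell$ and $k$. Adding equations that share variables is a standard operation in refutation algorithms [BM16], and it is used for reductions between XOR problems in [BH26].

Arrange a secret $Z\in\mathbb F_q^{2kn}$ into $2k$ blocks of length $n$. Let $a\in\mathbb F_q^{2k}$ have weight $|a|\in[\ell,k]$. An *equation of type $a$* consists of independent uniform indices $i_m$, for $m\in\operatorname{supp}a$, and a value $b$. With probability $\lambda_a=2^{-(|a|-\ell+1)}$ it has $b=\sum_ma_mZ_{m,i_m}$, and otherwise $b$ is uniform.

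**Lemma 3.** *For each $\delta\in(0,1/2)$ there is $\delta'>0$ with the following property. In polynomial time, $n^{\ell/2-\delta'}$ equations from Conjecture 1 in $2kn$ variables can be turned into $n^{\ell/2-\delta}$ equations of every type. These are independent given $Z$, up to total variation error $o(1)$. Uniform right-hand sides are mapped to uniform right-hand sides.*

The proof is in Appendix C.1. Let $\mathcal A=\{a\in\mathbb F_q^k:|a|\ge\ell\}$, and let $\zeta$ be a nontrivial additive character of $\mathbb F_q$. Draw $a\in\mathcal A$ uniformly, take an unused equation of type $(a,0)$, and fill in the missing indices uniformly. Applying Lemma 3 with a smaller $\delta$, we can generate far more than $N$ triples $(\mathbf i,a,b)$ in this way. They are independent given $Z$, the pair $(\mathbf i,a)$ is uniform, and
$$\mathbb E[\zeta(b)\mid\mathbf i,a,Z]=\lambda_a\,\zeta(\langle a,Z_{\mathbf i}\rangle).\tag{8}$$
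Under the null hypothesis this conditional mean is zero.

**Simulating the model.** The reduction draws the coarse values $c_{m,i}$ itself. Let $x_{m,i}$ be the element indexed by $Z_{m,i}$ in the list attached to $c_{m,i}$. By the first condition, these hidden variables have the correct law. For fixed coarse values $c$, take Fourier expansions in $u\in\mathbb F_q^k$:
$$p_{x(c,u)}(y)=\sum_a\hat p_a(c,y)\,\zeta(\langle a,u\rangle),\qquad T(x(c,u))=\sum_a\hat t_a(c)\,\zeta(\langle a,u\rangle).$$
By (7), whose proof uses only that $P_x$ has a density, all coefficients of weight $1,\dots,j$ vanish almost everywhere.

Given a triple $(\mathbf i,a,b)$, draw $y$ from the following density with respect to $R$:
$$\hat p_0(c_{\mathbf i},y)+\frac{|\mathcal A|}{\lambda_a}\operatorname{Re}\big[\zeta(b)\,\hat p_a(c_{\mathbf i},y)\big].\tag{9}$$
It integrates to one, because $\int p_x\,dR=1$ for every $x$. With $\epsilon_0=(2q)^{-k}$, the second condition gives $|\hat p_0-1|\le\epsilon_0$ and $|\hat p_a|\le\epsilon_0$. So (9) differs from one by at most $\epsilon_0+2^k(q^k-1)\epsilon_0\le1$. It is therefore a valid density, and it can be sampled by rejection.

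By (8), the average of (9) over $(a,b)$ is exactly $p_{x_{\mathbf i}}(y)$. A $\mathrm{Poisson}(N)$ number of triples thus yields an instance of the completion problem.

**Distinguishing.** Suppose that a polynomial-time estimator has $\mathrm{MSE}\le\mathcal E_j-\gamma$ for infinitely many $n$, with $\gamma>0$. Clip its output to $[-1,1]$. Put
$$f_{\mathbf i}=\widehat T_{\mathbf i}-\hat t_0(c_{\mathbf i}),\qquad\theta_{\mathbf i}=T(x_{\mathbf i})-\hat t_0(c_{\mathbf i}).$$
For a uniform $\mathbf i$ we have $\mathbb E\theta_{\mathbf i}^2=\mathcal E_j$. Expanding the square gives $\mathbb E[f_{\mathbf i}\theta_{\mathbf i}]\ge\gamma/2$.

Take one more triple and compute
$$V=f_{\mathbf i}\,\frac{|\mathcal A|}{\lambda_a}\operatorname{Re}\big[\zeta(b)\,\hat t_a(c_{\mathbf i})\big].$$
We have $|V|\le V_0:=2(2q)^k$. By (8), the mean of $V$ is at least $\gamma/2-o(1)$ in the planted case, while it is $o(1)$ in the null case. Accepting with probability $(1+V/V_0)/2$ gives advantage at least $\gamma/(4V_0)-o(1)$. This contradicts Conjecture 1. ∎

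### B.4 Proof of Theorem 5

We first remove the noise. To do so, we expand an analytic one-parameter family of label transformations into powers of the signal, as is done for single-index models in [ADKPS24, LOSW24].

**Lemma 4.** *If $Y=T(X)+\xi$ with $\xi$ independent of $X$, then a coarsening is $j$-closed if and only if the conditions of Lemma 1 hold for $K=T^d$, for all $d\ge1$.*

*Proof.* For $\psi(y)=e^{\mathrm ity}$ we have $K_\psi=\mathbb E[e^{\mathrm it\xi}]\,e^{\mathrm itT}$, and the first factor is nonzero for small $t$. If the coarsening is closed, then $(\Pi_{S^c}-\Pi_{[k]})e^{\mathrm itT}=0$ for all small $t$. As $T$ is bounded, every coefficient of this power series in $t$ vanishes. Conversely, each $K_\psi$ is a bounded function of $T$, hence an $L^2$ limit of polynomials in $T$. ∎

We use the multinomial expansion
$$T^d=\sum_{\alpha\in\mathbb N^r:\,|\alpha|=d}\binom d\alpha\prod_mx_m^\alpha,\tag{10}$$
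and write $\bar\alpha$ for $\alpha$ modulo $2$. For a subspace $W$, let $\mathcal G_m(W)=\sigma(|X_m|,\chi_w(X_m):w\in W)$. Its bounded functions are the sums $\sum_{w\in W}g_w(|x|)\chi_w(x)$. Moreover, $x^\alpha=|x|^\alpha\chi_{\bar\alpha}(x)$ and $|X_m|^\alpha>0$ almost surely. Therefore
$$\mathbb E[X_m^\alpha\mid\mathcal G_m(W)]=0\text{ a.s.}\iff\bar\alpha\notin\mathcal B_m+W.\tag{11}$$

**The coarsening $\mathcal G(W_j)$ is closed.** Consider a term of (10), and let $|S|\le j$. If $\bar\alpha\in W_j$, then every $\Pi_m$ fixes the term. Otherwise, Definition 3 and (11) show that at least $j+1$ of the projections $\Pi_m$ annihilate it, and one of these modes lies outside $S$. In both cases $\Pi_{S^c}$ and $\Pi_{[k]}$ agree on the term.

Lemma 4 now gives $\mathcal C^j_m\subseteq\mathcal G_m(W_j)$. The case $d=1$ also gives $\mathbb E[T\mid\mathcal G(W_j)]=\sum_{\mathbf e_a\in W_j}T_a$.

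**The reverse inclusion.** We claim the following:

> If $\mathbb E[X_l^\alpha\mid\mathcal C^j_l]$ is not almost surely zero for at least $k-j$ modes $l$, then $X_m^\alpha$ is $\mathcal C^j_m$-measurable for every $m$.

Let $S$ be the complement of $k-j$ such modes, and pick distinct $m,m'\in S$. By Assumption 3, the monomials of degree $|\alpha|$ are linearly independent in $L^2(\mu_{m'})$. So there is a bounded $f_{m'}$ that is orthogonal to all of them except $x^\alpha$, and not to $x^\alpha$. Take $f_l=x^\alpha$ for the remaining $l\in S\setminus\{m\}$, and $f_l=\mathbb E[X_l^\alpha\mid\mathcal C_l^j]$ for $l\notin S$. Rescale these functions to be bounded by one.

By (10), the resulting contraction of $T^{|\alpha|}$ is a nonzero multiple of $x_m^\alpha$. It is $\mathcal C^j_m$-measurable by Lemmas 1 and 4. This proves the claim for $m\in S$. Its hypothesis now holds in all $k$ modes, so we may repeat the argument with any $S$, and the claim follows.

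Taking $\alpha=2\mathbf e_a$ shows that $|X_m|$ is $\mathcal C^j_m$-measurable. Let $W$ be the set of $\beta$ such that $\chi_\beta(X_m)$ is $\mathcal C^j_m$-measurable for all $m$. It is a subspace, and $\mathcal G_m(W)\subseteq\mathcal C^j_m$.

Suppose that $\beta\in\mathcal B_l+W$ for at least $k-j$ modes $l$. By (11) and the tower property, the claim applies to $\alpha=\beta\in\{0,1\}^r$. Dividing $X_m^\beta$ by $|X_m|^\beta$ shows that $\beta\in W$. Hence $W\supseteq W_j$, and $\mathcal G_m(W_j)\subseteq\mathcal C^j_m$. ∎

## C Additional proofs

### C.1 Proof of Lemma 3

There are finitely many types, so we may build each from its own share of the input, absorbing constant factors into $\delta'$. We induct on the weight. An input equation has any given type of weight $\ell$ with probability bounded below, and its indices are then uniform within their blocks. This settles the base case.

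Let $a$ have weight $s+1$ with $s\ge\ell$, and put $t=\lfloor\ell/2\rfloor$. We write $a=a'+a''$, where $|a'|=s$, $|a''|=\ell$, and the two supports share exactly $t$ blocks.

- If $\ell$ is odd, choose the shared blocks outside $\operatorname{supp}a$ and give them opposite coefficients. Split $\operatorname{supp}a$ into parts of sizes $s-t$ and $\ell-t$.
- If $\ell$ is even, choose $t-1$ shared blocks in that way. Take the last shared block inside $\operatorname{supp}a$, and write its coefficient as a sum of two nonzero elements, which is possible as $q\ge3$. Split the other $s$ blocks of $\operatorname{supp}a$ into parts of sizes $s-t$ and $t$.

By induction, obtain a $\mathrm{Poisson}(n^{\ell/2-\delta/3})$ number of equations of each of the types $a'$ and $a''$. Sort them into $n^t$ buckets according to their shared indices. Within each bucket, form as many disjoint pairs of one equation of each type as possible, and add the two equations of each pair.

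The pairing never examines the unshared indices or the noise, so these remain independent and correctly distributed. The sum is exact with probability $\lambda_{a'}\lambda_{a''}=\lambda_a$, and uniform otherwise. In the null case it is always uniform.

If $\ell$ is odd, each bucket has mean size $n^{1/2-\delta/3}$ for each type. With high probability we obtain $\Omega(n^{\ell/2-\delta/3})$ pairs. All shared indices cancel, so the sums are equations of type $a$.

If $\ell$ is even, one shared index survives, and it must be made independent and uniform. The buckets independently yield at least one pair with probability $\Theta(n^{-2\delta/3})$. Since $\ell\ge4$ and $\delta<1/2$, a Chernoff bound shows that, with high probability, every value of the surviving index has a pool of $\Omega(n^{\ell/2-1-2\delta/3})$ pairs. Draw $n^{\ell/2-\delta}$ independent uniform values, and serve each with an unused pair from its pool. With high probability every value is drawn $O(n^{\ell/2-1-\delta})$ times, so no pool runs out. ∎

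### C.2 Proof of Corollary 1

All the sets $\mathcal B_m$ equal one set $\mathcal B$, so $W_j=\operatorname{span}\mathcal B$ for $j<k$. Identify sign changes with vectors $h\in\mathbb F_2^r$. Applying $h$ multiplies $\mathbb E[\chi_\beta(X_m)\mid|X_m|]$ by $(-1)^{\langle h,\beta\rangle}$. These conditional means, together with the law of $|X_m|$, determine $\mu$. Hence $H=\mathcal B^\perp$ and $W_j=H^\perp$.

In particular, $\mathbf e_a\in W_j$ exactly when no element of $H$ flips coordinate $a$. The $T_a$ are linearly independent in $L^2$ by Assumption 3, so $\mathcal E_j=0$ if and only if $H$ is trivial.

Finally, $\mathcal C^j_m$ is the $\sigma$-algebra of $H$-invariant events. Given it, $X_m$ is uniform on an orbit of size $|H|$, which divides $2^{r+1}$. ∎
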